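# A Sharp Radius Threshold for Local Optimality in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study policy search in a finite-horizon Markov decision process with an unknown model. Cubic-regularized policy Newton methods return an $\epsilon$-second-order stationary point. Up to constants, this is a policy that cannot be improved at a rate above $\epsilon$ within a ball of radius $\sqrt\epsilon$. We determine how far the ball can be enlarged by a learner that must end no worse than it started.

Suppose the value function has a $\rho$-Lipschitz Hessian, with $\rho$ at most an explicit constant $\rho_\star$. Then there is a sharp threshold at radius $\sqrt{6\epsilon/\rho}$. Below it, the number of trajectories is at most logarithmic in the parameter dimension $d$. Above it, every learner needs a number linear in $d$. For larger $\rho$, the threshold stays within a factor of two of $\sqrt{6\epsilon/\rho_\star}$. Above the threshold, the minimax complexity at radius $r$ is $\widetilde\Theta(dr^4\epsilon^{-3})$ in high dimension.

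## 1 Introduction

In reinforcement learning (RL), a controller for a Markov decision process (MDP) is learned from sampled trajectories. Policy gradient algorithms do this by descending the expected cost $J$ over a family of policies indexed by $\theta\in\mathbb R^d$. Since $J$ is non-convex, they may stop at a trap, that is, a point with a small gradient and better policies nearby.

Maniyar et al. [1] address traps through the cubic regularization of Nesterov and Polyak [2]. Their algorithm reaches an $\epsilon$-second-order stationary point (SOSP) with $O(\epsilon^{-3.5})$ trajectories. Later work reduced this to $\widetilde O(\epsilon^{-3})$, with logarithmic dependence on $d$ [3, 4].

These improvements leave the guarantee itself unchanged. An SOSP rules out better policies only within distance about $\sqrt\epsilon$, so it may still be a degenerate saddle. A trajectory also carries more information than a gradient and a Hessian, since likelihood ratios let it evaluate every nearby policy. We therefore ask how wide a neighborhood can be cleared, and at what price.

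Our contributions are the following.

*(a) A sharp threshold.* For $\rho\le\rho_\star$, Taylor's theorem turns a sufficiently accurate SOSP into a local minimum of radius $(1-\eta)\sqrt{6\epsilon/\rho}$. We prove that radius $(1+\eta)\sqrt{6\epsilon/\rho}$ requires $\Omega(d)$ trajectories, even with full observation, arbitrary actions and unlimited computation. The second-order guarantee is thus the limit of dimension-free policy search, including the constant $6$.

*(b) The price of a larger radius.* We give an algorithm that uses $\widetilde O((1+dr^4)\epsilon^{-3})$ trajectories, and a lower bound of $\widetilde\Omega(dr^4\epsilon^{-3})$.

*(c) The role of the horizon.* Under the assumptions of [1] alone, we locate the threshold within a factor of two. For undiscounted problems of horizon $H$ it has order $\sqrt\epsilon\,H^{-3/4}$, whereas the constants of [1] give $\sqrt\epsilon\,H^{-2}$.

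**Related work.** Lower bounds for SOSPs in stochastic optimization appear in [5], and Chen et al. [6] obtain matching bounds when samples can be reused. Paczolay et al. [7] prove an $\Omega(\epsilon^{-3})$ first-order bound for a policy oracle that hides states and actions. These bounds count oracle calls and do not grow with $d$.

Daskalakis et al. [8] separate a tractable local regime from a hard global regime for approximate local minima of deterministic functions. Anandkumar and Ge [9] study the computation of higher-order local minima. Our notion of local optimality is a localized form of Ekeland's [10].

Several of our tools are borrowed. Uniform convergence of likelihood-ratio estimates goes back to Peshkin and Mukherjee [11], and recursive derivative tracking comes from [12, 13]. Sample functions built from exponentially many nearly orthogonal directions appear in Feldman [14]. Sequentially hidden stages are used by Carmon et al. [15]. The new steps are to superpose cubic wells with almost no loss in the third derivative, to reuse the same coordinates at every stage, and to estimate part of the cubic term from the normalization of the policy.

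Section 2 sets up the problem and Section 3 gives the algorithm. Section 4 states the results, Section 5 proves them, and Section 6 concludes.

## 2 Policy gradient framework

We consider an MDP with a measurable state space, finitely many actions, horizon $H\ge1$ and discount $\gamma\in(0,1]$. The objective is
$$J(\theta)=\mathbb E\sum_{h=0}^{H-1}\gamma^h c(s_h,a_h),\qquad a_h\sim\pi(\cdot\,|s_h;\theta).$$
The weights in [1] are $\gamma^{h-1}$, which only rescales $J$. We keep the three assumptions of that paper. Norms are Euclidean or operator norms.

**Assumption 1 (Bounded costs).** $|c(s,a)|\le K$.

**Assumption 2 (Parameterization regularity).** $\|\nabla\log\pi(a|s;\theta)\|\le G$ and $\|\nabla^2\log\pi(a|s;\theta)\|\le L_1$.

**Assumption 3 (Lipschitz Hessian).** $\nabla^2\log\pi(a|s;\cdot)$ is $L_2$-Lipschitz.

Let $\mathcal C_d(\rho)$ be the class of instances that satisfy these assumptions and have a $\rho$-Lipschitz $\nabla^2J$. By [1, Proposition 1], the last condition is automatic when
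$$\rho\ge L_{\mathcal H}:=H^4G^3K+3H^3GL_1K+L_2KH^2.$$

A *learner* knows the policy family, the constants and an initial parameter $\theta_0$. It plays episodes, chooses actions by any adaptive randomized rule, and observes all states and costs.

Let $S_n$ be a sum of $n$ independent uniform signs, and define
$$\kappa=K\sum_{h=0}^{H-1}\gamma^h\,\mathbb E|S_{h+1}|,\qquad \rho_\star=\kappa L_2,\qquad r_\epsilon(\rho)=\sqrt{6\epsilon/\rho},\qquad \bar r=\frac1{2GH}.$$

The positive numbers $K,G,L_1,L_2,H,\gamma,\rho$ and a margin $\eta\in(0,1)$ are fixed throughout. The letter $C$ denotes a sufficiently large constant that depends only on them and may change between occurrences. We always assume $\epsilon\le1/C$.

## 3 Policy Newton with a remainder model

For a trajectory $\tau$ sampled at $\bar\theta$, put
$$f_{\bar\theta}(\theta;\tau)=\sum_{h=0}^{H-1}\gamma^hc(s_h,a_h)\prod_{i\le h}\frac{\pi(a_i|s_i;\theta)}{\pi(a_i|s_i;\bar\theta)}.$$
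Its mean is $J(\theta)$. On the ball $\|\theta-\bar\theta\|\le2\bar r$, each product is at most $e$. By the chain rule, the gradient, the Hessian and the Lipschitz constant of the Hessian of $f_{\bar\theta}$ are then bounded by $C$ on this ball. We write $\mathcal Df=(\nabla f,\nabla^2f)$.

Cubic regularization replaces the Taylor remainder
$$R_\theta(v)=J(\theta+v)-J(\theta)-\langle\nabla J(\theta),v\rangle-\tfrac12v^\top\nabla^2J(\theta)v$$
by an upper bound. We replace it by an estimate $\widehat R$. Fix a failure probability $\alpha\in(0,1)$ and set
$$\Lambda=\log\frac d{\epsilon\alpha},\qquad r_-=\epsilon/C,\qquad \nu=\lceil C\Lambda/\epsilon^2\rceil .$$

**Algorithm 1.** The input is a radius $r\in[\epsilon,\bar r]$. Start from $\theta=\theta_0$.

1. Begin an epoch by setting $\bar\theta=\theta$. Let $(\bar g,\bar{\mathcal H})$ be the average of $\mathcal Df_\theta(\theta;\tau)$ over $\nu$ fresh trajectories.
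2. Form $\widehat Q(v)=\langle\bar g,v\rangle+\frac12v^\top\bar{\mathcal H}v+\widehat R(v)$. Find $v$ with $r_-\le\|v\|\le r$ and $\widehat Q(v)\le-\epsilon\|v\|/2$. If there is none, return $\theta$.
3. Draw $\lceil\nu\|v\|\rceil$ fresh trajectories at $\theta$. Add the average of $\mathcal Df_\theta(\theta+v;\tau)-\mathcal Df_\theta(\theta;\tau)$ to $(\bar g,\bar{\mathcal H})$, and replace $\theta$ by $\theta+v$.
4. Abort if the total length of all steps exceeds $40KH/\epsilon$. Otherwise go to Step 1 if the steps of this epoch have total length above $\bar r$, and to Step 2 if not.

We use two choices of $\widehat R$.

**Option A (any radius).** Store $\lceil Cdr^4\Lambda/\epsilon^2\rceil$ extra trajectories at the start of each epoch. Let $\widehat R(v)$ be the average over them of the second-order Taylor remainder of $f_{\bar\theta}(\cdot\,;\tau)$ at $\theta$.

**Option B (small radius).** Each time Step 2 is run, draw $\lceil C\Lambda\rceil$ fresh trajectories at $\theta$. For each of them, set
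$$x_i=\langle\nabla\log\pi(a_i|s_i;\theta),v\rangle,\qquad y_i=\tfrac12v^\top\nabla^2\log\pi(a_i|s_i;\theta)v,$$
and let $X_h,Y_h$ be the sums over $i\le h$. Define $x_i',y_i'$ in the same way from an independent action $a_i'\sim\pi(\cdot|s_i;\theta)$, which is not executed. Let $\widehat R$ be the average of
$$\Gamma(v)=\sum_h\gamma^hc(s_h,a_h)\Big[X_hY_h+\tfrac16X_h^3-\sum_{i\le h}\big(x_i'y_i'+\tfrac16(x_i')^3\big)\Big].$$

## 4 Main results

**Definition 1 ($(\epsilon,r)$-local minimum).** A point $\theta$ is an $(\epsilon,r)$-local minimum of $J$ if
$$J(\theta+v)\ge J(\theta)-\epsilon\|v\|\qquad\text{for all }\|v\|\le r.$$
A learner *succeeds* if it returns such a point with $J(\theta)\le J(\theta_0)$.

The requirement becomes stronger as $r$ grows. At $r\asymp\sqrt{\epsilon/\rho}$, local minimality is second-order stationarity up to constants.

**Proposition 1.** Let $\nabla^2J$ be $\rho$-Lipschitz.

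(i) If $\|\nabla J(\theta)\|\le\epsilon_1$ and $\nabla^2J(\theta)\succeq-\epsilon_2I$ with $\epsilon_2\ge0$, then $\theta$ is an $(\epsilon_1+\epsilon_2r/2+\rho r^2/6,\ r)$-local minimum.

(ii) An $(\epsilon,r)$-local minimum has $\|\nabla J\|\le\epsilon$ and $\nabla^2J\succeq-(2\epsilon/r+\rho r/3)I$.

*Proof.* Both parts follow from $|R_\theta(v)|\le\rho\|v\|^3/6$. In (ii), let $v\to0$ for the gradient bound, and average over $\pm v$ with $\|v\|=r$ for the Hessian bound. ∎

**Theorem 1 (Upper bound for all radii).** Let $\epsilon\le r\le\bar r$. Algorithm 1 with Option A succeeds with probability at least $1-\alpha$ and uses at most $C(1+dr^4)\epsilon^{-3}\Lambda$ trajectories.

**Theorem 2 (Upper bound below the threshold).** Let
$$r\le\max\big\{(1-\eta)\,r_\epsilon(\rho),\ \tfrac12r_\epsilon(\rho_\star)\big\}.$$
On $\mathcal C_d(\rho)$, Algorithm 1 with Option B and suitable inputs succeeds with probability at least $1-\alpha$ and uses at most $C\epsilon^{-3}\Lambda$ trajectories.

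**Theorem 3 (Lower bound above the threshold).** Let $d\ge C\log(1/\epsilon)$ and
$$(1+\eta)\,r_\epsilon(\min\{\rho,\rho_\star\})\le r\le\bar r.$$
A learner that uses at most $n$ trajectories and succeeds with probability at least $2/3$ throughout $\mathcal C_d(\rho)$ has
$$n\ \ge\ \frac{d\,r^4}{C\epsilon^2}\,\max\Big\{1,\ \frac1{\epsilon\log^{14}(d/\epsilon)}\Big\}.$$
The bound remains valid if the output is allowed to have cost up to $J(\theta_0)+1/C$.

Theorems 1 and 2 are proved in Section 5.1, and Theorem 3 in Section 5.2. Together they give the following.

**Corollary 1 (Threshold).** Fix a small $\epsilon$ and let $d\to\infty$. The minimax number of trajectories changes from $O(\log d)$ to $\Omega(d)$

- between the radii $(1-\eta)r_\epsilon(\rho)$ and $(1+\eta)r_\epsilon(\rho)$, if $\rho\le\rho_\star$;
- between the radii $\frac12r_\epsilon(\rho_\star)$ and $(1+\eta)r_\epsilon(\rho_\star)$, if $\rho>\rho_\star$, and in particular under Assumptions 1–3 alone.

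Under the conditions of Theorem 3, it is $\widetilde\Theta(dr^4\epsilon^{-3})$ whenever $d\ge r^{-4}$.

**Remark 1.** For $d\ge C\log(1/\epsilon)$, the largest radius attainable with the $\widetilde O(\epsilon^{-3})$ budget of [3, 4] is $\max\{\sqrt\epsilon,d^{-1/4}\}$, up to logarithms and within the range $r\le\bar r$. When $d\ll\epsilon^{-2}$, the same budget therefore buys a strictly stronger guarantee than an SOSP.

**Remark 2.** The constant $\rho_\star$ does not involve $G$ or $L_1$. For $\gamma=1$ it has order $H^{3/2}$, while $L_{\mathcal H}$ has order $H^4$.

Sharpening $L_{\mathcal H}$ cannot close this gap. Take $d=1$, actions $\pm1$ with mean $\tanh(a\theta)$ for a small $a$ independent of $H$, and cost $K$ times the sign of the running sum of actions. Then $J$ is odd, $|J|\le KH$ and $J'(0)=a\kappa$. Taylor's theorem at $\theta=2KH/(a\kappa)$ shows that the Lipschitz constant of $J''$ is at least $\frac34(a\kappa)^3/(KH)^2\asymp H^{5/2}$. Over the whole class, Proposition 1(i) thus reaches only radius $O(\sqrt\epsilon H^{-5/4})$, whereas Option B reaches order $\sqrt\epsilon H^{-3/4}$.

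**Remark 3.** In the instance of Lemma 7 below, $J$ equals a known function near each given point, for all but a bounded number of the $e^{\Omega(d)}$ possible keys. An exact oracle for $J$ and all its derivatives therefore needs $e^{\Omega(d)}$ queries above the threshold. Trajectories are exponentially more informative there.

**Remark 4.** These are statistical results, and Step 2 is not claimed to run in polynomial time. The lower bound uses the restriction on the cost of the output, because the hard instances have a distant plateau of poor policies. We do not prove a lower bound for the additive $\epsilon^{-3}$ term.

## 5 Proofs

### 5.1 Proofs of Theorems 1 and 2

By the abort rule, there are at most $C/\epsilon$ epochs and $C/\epsilon^2$ steps. We use the matrix Azuma inequality [16]: symmetric $d\times d$ martingale differences $X_1,\dots,X_n$ with $\|X_i\|\le B$ satisfy
$$\mathbb P\big(\|\textstyle\sum_i X_i\|\ge t\big)\le2d\,e^{-t^2/(8nB^2)}.\tag{1}$$
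Vectors are covered by symmetric dilation.

**Lemma 1.** With probability at least $1-\alpha/2$, every execution of Step 2 has $\|\bar g-\nabla J(\theta)\|\le\epsilon/50$ and $\|\bar{\mathcal H}-\nabla^2J(\theta)\|\le\epsilon/(25\bar r)$.

*Proof.* Each trajectory used in Step 1 or Step 3 adds a martingale difference of norm at most $C/\nu$ to the error. Since $\nu r_-\ge1$, an epoch uses at most $C\nu$ such trajectories. Apply (1) to the martingale stopped at a given step of a given epoch, and take a union bound. ∎

**Lemma 2.** With Option A, with probability at least $1-\alpha/2$, every execution of Step 2 has
$$|\widehat R(v)-R_\theta(v)|\le0.4\,\epsilon\|v\|\qquad\text{for }r_-\le\|v\|\le r.\tag{2}$$

*Proof.* Fix an epoch and consider all pairs $(\theta,v)$ with $\|\theta-\bar\theta\|\le\bar r$ and $r_-\le\|v\|\le r$. The remainder of one trajectory, divided by $\|v\|$, has mean $R_\theta(v)/\|v\|$. It is bounded by $Cr^2$ and is $(C/\epsilon)$-Lipschitz in $(\theta,v)$.

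A net of mesh $\epsilon^2/C$ has at most $(C/\epsilon)^{4d}$ points. Hoeffding's inequality and a union bound over the net and the epochs give (2) for all pairs at once. ∎

**Lemma 3.** The conclusion of Lemma 2 holds with Option B when $r=\frac12r_\epsilon(\rho_\star)$.

*Proof.* Write
$$\log\pi(a_i|s_i;\theta+v)-\log\pi(a_i|s_i;\theta)=x_i+y_i+z_i,\qquad |z_i|\le L_2\|v\|^3/6,$$
and let $Z_h=\sum_{i\le h}z_i$. Expand $e^{X_h+Y_h+Z_h}$ in $f_\theta(\theta+v;\tau)$ and remove the terms of degree at most two in $v$. This gives
$$R_\theta(v)=\mathbb E\sum_h\gamma^hc(s_h,a_h)\big[X_hY_h+\tfrac16X_h^3+Z_h\big]+O(\|v\|^4).$$
The same expansion of the identity $\mathbb E[e^{x_i+y_i+z_i}\mid s_i]=1$ gives
$$\mathbb E[z_i\mid s_i]=-\mathbb E\big[x_iy_i+\tfrac16x_i^3\mid s_i\big]+O(\|v\|^4).$$
Hence
$$R_\theta(v)-\mathbb E\Gamma(v)=\mathbb E\sum_h\gamma^hc(s_h,a_h)\sum_{i\le h}\big(z_i-\mathbb E[z_i\mid s_i]\big)+O(\|v\|^4).$$
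The inner sum is a martingale with second moment at most $(h+1)(L_2\|v\|^3/6)^2$. Since $\mathbb E|S_n|\ge\sqrt{n/2}$ [17],
$$|R_\theta(v)-\mathbb E\Gamma(v)|\le\sqrt2\,\rho_\star\|v\|^3/6+C\|v\|^4\le0.38\,\epsilon\|v\|.$$

It remains to bound the sampling error. As $\Gamma$ is homogeneous of degree three, it suffices to bound $\sup_{\|v\|=1}|\widehat R(v)-\mathbb E\Gamma(v)|$ by the constant $\epsilon/(50r^2)=\rho_\star/75$.

The function $\Gamma$ is a sum of $2H$ terms $\langle g,v\rangle\,v^\top Bv$ with $\|g\|,\|B\|\le C$. Write each product as $ab=((a+b)^2-(a-b)^2)/4$. For a batch of size $m$ and uniform signs $\varepsilon_j$, symmetrization and the contraction principle [18] bound the expected supremum of each term by
$$\frac Cm\,\mathbb E\Big(\Big\|\sum_j\varepsilon_jg_j\Big\|+\Big\|\sum_j\varepsilon_jB_j\Big\|\Big)\le C\sqrt{\frac{\log2d}m},$$
where the last step uses (1). The bounded-differences inequality and a union bound over the steps finish the proof. ∎

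**Proof of Theorems 1 and 2.** Suppose the event of Lemma 1 and (2) both hold. Then $\widehat Q(v)$ is within $0.45\,\epsilon\|v\|$ of $J(\theta+v)-J(\theta)$ for $r_-\le\|v\|\le r$. Every step lowers $J$ by at least $\epsilon\|v\|/20$. Since $|J|\le KH$, the algorithm does not abort, and its output has $J(\theta)\le J(\theta_0)$.

At the output, for each unit vector $w$, the quotient $(J(\theta+tw)-J(\theta))/t$ is at least $-0.95\epsilon$ on $[r_-,r]$. The quotient equals $\int_0^1\langle\nabla J(\theta+stw),w\rangle\,ds$, so it is $C$-Lipschitz in $t$. By the choice of $r_-$, it is at least $-\epsilon$ on $(0,r]$. Thus the algorithm succeeds.

Steps 1 and 3 use at most $C\nu/\epsilon$ trajectories. Option A adds at most $C(1+dr^4\Lambda\epsilon^{-2})/\epsilon$, and Option B adds at most $C\Lambda/\epsilon^2$. This proves Theorem 1, and Theorem 2 for $r\le\frac12r_\epsilon(\rho_\star)$.

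For $r\le(1-\eta)r_\epsilon(\rho)$, run Option B with accuracy $\epsilon'$ and radius $\frac12r_{\epsilon'}(\rho_\star)$. By Proposition 1(ii) and then (i), the output is a local minimum of radius $r$ with tolerance $\epsilon'+C\sqrt{\epsilon'\epsilon}+(1-\eta)^2\epsilon$. This is at most $\epsilon$ when $\epsilon'/\epsilon$ is a small constant. ∎

### 5.2 Proof of Theorem 3

We first reduce the MDP to a guessing game. We then build a *lock*, a flat saddle whose exits lie along one hidden direction. Finally we chain about $1/\epsilon$ locks on the same coordinates.

The classes $\mathcal C_d(\rho)$ grow with $\rho$, so assume $\rho\le\rho_\star$. Then
$$6\epsilon/r^2\le\rho/(1+\eta)^2.\tag{3}$$

We choose small constants in the order $\delta,\zeta,c_1$, with $\delta$ depending only on $\eta$. Terms $O(\delta^{2/3})$ have absolute constants. Terms $o(1)$ vanish as $\epsilon\to0$, uniformly in $d$ and $r$.

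Write $|F|_k$ for the supremum of the norm of the $k$-th derivative of $F$, with $|F|_3$ the Lipschitz constant of the Hessian. A symmetric trilinear form attains its norm on the diagonal. Hence $|F|_3$ is the essential supremum of the absolute third derivatives along unit directions.

**Lemma 4 (Reduction to a game).** There is $\zeta\in(0,1)$ with the following property. Let $\sigma$ be a random variable with finitely many values, let $q(\cdot\,;\theta)$ be a distribution on a finite set, and let $F_{\sigma,j}$ be functions on $\mathbb R^d$. Suppose
$$|\log q(j;\cdot)|_k\le\zeta\ \ (k=1,2,3),\qquad|F_{\sigma,j}|_k\le\zeta\ \ (k=0,1,2),\qquad|F_{\sigma,j}|_3\le(1-\delta)\rho_\star.\tag{4}$$
For each $n$ there is one policy family such that every function $\mu(\sigma,j)\in[-1,1]$ gives a random MDP that satisfies Assumptions 1–3 and has
$$J(\theta)=\mathbb E_\sigma\sum_jq(j;\theta)\,\mu(\sigma,j)\,F_{\sigma,j}(\theta).$$
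Up to total variation $1/100$, any $n$ episodes can be simulated by $n$ rounds of the following game: the learner sees a fresh $\sigma$, names $j$, and receives a sign $Y$ with mean $\mu(\sigma,j)$.

*Proof.* For independent signs $a_i$ with mean $x$, let
$$\psi(x)=K\sum_h\gamma^h\,\mathbb E\,\mathrm{sgn}(a_0+\dots+a_h).$$
This is a polynomial with $\psi(0)=0$. Differentiating the density $\prod_i(1+a_ix)$ gives $\psi'(0)=\kappa$. So $\psi$ has a smooth inverse near $0$.

The initial state is $(\sigma,\iota,\xi)$, with independent components, where $\iota$ is uniform on $\{1,\dots,100n^2\}$ and $\xi$ is uniform on $[0,1)$. Later states record the whole history. An action consists of an index and a sign.

At time $0$ the policy draws the index $j$ from $q(\cdot\,;\theta)$. Later indices are uniform and are ignored. Given $j$, the signs $a_h$ are independent with mean $\psi^{-1}(F_{\sigma,j}(\theta))$.

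The maps $F\mapsto\log\frac{1\pm\psi^{-1}(F)}2$ are smooth near $0$, with derivative $\pm1/\kappa$ at $0$. By (4), the first two derivatives of $\log\pi$ are $O(\zeta)$, and $|\log\pi|_3\le(1-\delta)L_2+O(\zeta)$. Assumptions 2 and 3 follow for small $\zeta$.

The random MDP is specified by independent uniform numbers $\omega_\iota\in[0,1)$, which are hidden from the learner. Put $Y=1$ if $(\xi+\omega_\iota)\bmod1<(1+\mu(\sigma,j))/2$, and $Y=-1$ otherwise. The cost at time $h$ is $KY\,\mathrm{sgn}(a_0+\dots+a_h)$.

For every choice of $\omega$, averaging over $\xi$ gives the stated $J$. With probability at least $0.99$ no value of $\iota$ repeats. In that case each $Y$ is a fresh sign with mean $\mu(\sigma,j)$. ∎

#### The wells

Let $d/2\le d'\le d$. By a random choice, there is a set $U$ of $M$ unit vectors in $\mathbb R^{d'}$, called *keys*, whose pairwise inner products are at most $\delta^5$ in absolute value. We may take $M$ to be a power of two with $d/C\le\log M\le d$.

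Define
$$\phi(t)=\tfrac16\big(t_+^3-2(t-1)_+^3+(t-2)_+^3\big).$$
This function is convex, with $0\le\phi'\le1$ and $\phi'(1)=\frac12$. It equals $t^3/6$ on $[0,1]$ and $t-1$ on $[2,\infty)$.

For $D\ge3$, let $\phi_D(t)=\phi(t)-\phi(t-D)$. This is nondecreasing, takes values in $[0,D]$, and has its first three derivatives bounded by $1$. Put
$$N(x)=\sqrt{1+\|x\|^2},\qquad t_u(x)=|\langle u,x\rangle|-\delta^2N(x),\qquad A_u=\phi_D\circ t_u,$$
and let $I(x)=\{u\in U:t_u(x)\ge0\}$. The function $A_u$ vanishes near the hyperplane $\langle u,x\rangle=0$, so the absolute value creates no singularity.

**Lemma 5 (Superposition).** We have $|I(x)|\le2\delta^{-4}$ for all $x$. If $|\sigma_u|\le1$, then $A=\sum_u\sigma_uA_u$ satisfies
$$|A|_0\le CD,\qquad|A|_1,|A|_2\le C,\qquad|A|_3\le1+O(\delta^{2/3}).$$

*Proof.* Let $k=|I(x)|$, and flip the signs of these keys so that $\langle u,x\rangle>0$. Then $k\delta^2\le\|\sum_{u\in I(x)}u\|\le\sqrt{k+k^2\delta^5}$, which gives $k\le2\delta^{-4}$. The bounds of orders $0$, $1$ and $2$ follow.

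The Gram matrix of $I(x)$ has norm at most $1+k\delta^5\le1+2\delta$. Let dots denote derivatives along a unit direction, so that $|\dot N|\le1$, $|\ddot N|\le1/N$ and $|\dddot N|\le3/N^2$. The vector $t=(t_u)_{u\in I(x)}$ therefore satisfies
$$\|t\|_2\le2N,\qquad\|\dot t\|_2\le3,\qquad\|\dot t\|_3\le\sqrt{1+2\delta}+\delta^2k^{1/3}=1+O(\delta^{2/3}).$$
For $s\ge0$ we have $|\phi_D''(s)|\le s$ and $\phi_D'(s)\le s^2/2$. The chain rule and Cauchy–Schwarz now give, almost everywhere,
$$|\dddot A|\le\|\dot t\|_3^3+\frac{3\delta^2}N\|t\|_2\|\dot t\|_2+\frac{3\delta^2}{2N^2}\|t\|_2^2\le1+O(\delta^{2/3}).\qquad∎$$

Let $V(x)=2(\sqrt{\delta^{-2}+\|x\|^2}-\delta^{-1})$. Then $|V|_1\le2$, $|V|_2\le2\delta$ and $|V|_3\le6\delta^2$.

**Lemma 6 (Lock).** Let $g=V-6\lambda'A_u+g_0$, where $1+\eta/4\le\lambda'\le2$ and $g_0$ is differentiable and $\delta$-Lipschitz. Every $(1,1)$-local minimum $x$ of $g$ has $t_u(x)>D$. In particular $u\in I(x)$ and $A_u(x)\ge D-1$.

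*Proof.* Replacing $u$ by $-u$ if needed, assume $\langle u,x\rangle\ge0$. Suppose $t=t_u(x)\le D$. There are three cases.

*Case $t\ge1$.* The derivative of $g$ along $u$ is at most $2-3\lambda'(1-\delta^2)+\delta<-1$.

*Case $t<1$ and $\|x\|>2/\delta$.* Along $-x/\|x\|$, the function $V$ decreases at rate at least $4/\sqrt5$. The function $t_u$ changes at rate at most $\langle u,x\rangle/\|x\|+\delta^2\le\delta$. The derivative of $g$ is thus at most $-4/\sqrt5+13\delta<-1$.

*Case $t<1$ and $\|x\|\le2/\delta$.* Here $t\ge-3\delta$ and $\langle u,x\rangle\le2$. Moving from $x$ to $x+u$ raises $V$ by at most $5\delta$. It raises $t_u$ by at least $1-\delta^2$, to a value below $3$. By convexity of $\phi$, it raises $A_u$ by at least $(1-4\delta)^3/6$. Hence $g(x+u)-g(x)\le6\delta-\lambda'(1-4\delta)^3<-1$.

Each case contradicts local minimality. ∎

Both constructions below use the parameters
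$$\lambda=1+\frac\eta2,\qquad\rho_1=\frac{\rho_\star}\lambda,\qquad\beta=\frac{6\lambda\epsilon}{(1-2\delta)\rho_1r^2},\qquad\Delta=\frac{\delta\zeta}2 .$$
By (3), $\beta\le\lambda^2/((1-2\delta)(1+\eta)^2)\le1$. Fix a smooth $\chi$ with $\chi(w)=w$ for $w\le\Delta$, $\chi\le2\Delta$ and $0\le\chi'\le1$.

Call $\theta$ a *solution* if it is an $(\epsilon,r)$-local minimum with $J(\theta)\le\delta^2\Delta/2$. Both constructions have $J(\theta_0)\le\delta^2\Delta/4$. A successful output is therefore a solution, even with the slack allowed in the theorem.

#### One lock

**Lemma 7.** If $r\le c_1$, a learner as in Theorem 3 has $n\ge d/(C\beta^2)$.

*Proof.* Take $d'=d$, $D=3$, $x=\theta/r$, $\theta_0=0$, $W=\epsilon rV(x)$ and a single index $j$. Draw a uniform key $u_1$, and define the game as follows.

- With probability $2\delta$, the variable $\sigma$ is a blank symbol, $F=\chi(W)/(2\delta)$ and $\mu=1$.
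- Otherwise $\sigma$ is uniform on $\{\pm1\}^U$, $F=\rho_1r^3\sum_u\sigma_uA_u(x)$ and $\mu=-\beta\sigma_{u_1}$.

By (3), the first two derivatives of $\chi(W)$ in $\theta$ are $o(1)$, and $|\chi(W)|_3\le\delta^2\rho+o(1)$. Together with Lemma 5, this gives (4) for small $c_1$. The objective is
$$J=\chi(W)-6\lambda\epsilon rA_{u_1}(x),$$
and it belongs to the class because
$$|J|_3\le6\lambda\epsilon r^{-2}\big(1+O(\delta^{2/3})\big)+\delta^2\rho+o(1)\le\rho.\tag{5}$$

At a solution, $\chi(W)<\Delta$ and hence $\chi(W)=W$. Since $\chi(W)\le W$ everywhere, the point remains a local minimum when $\chi$ is removed. Lemma 6 then gives $u_1\in I(x)$.

Each answer has Kullback–Leibler divergence at most $\beta^2$ from a law that does not depend on $u_1$. The transcript thus has mutual information at most $n\beta^2$ with $u_1$. By Fano's inequality, a list of at most $2\delta^{-4}$ keys computed from it contains $u_1$ with probability at most
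$$\frac{n\beta^2+\log2}{\log(M\delta^4/2)}.$$
This must be at least $2/3-1/100$, which proves the claim. ∎

#### A chain of locks

Let $\ell=\lceil10\log(d/\epsilon)\rceil$. For this construction, assume $\epsilon\ell^{14}\le1$ and $r\le c_1\ell^{-2}$. Set
$$T=\lfloor c_1/(\epsilon\ell^6)\rfloor\ge2,\qquad D=\ell^4/r,\qquad d'=d-3\ell-1.$$
The hypothesis $d\ge C\log(1/\epsilon)$ ensures $d'\ge d/2$ and $\log M\ge10\ell$.

Fix a labeling $b:U\to\{\pm1\}^\ell$ whose fibers $U_b$ have equal size. Draw independent uniform keys $u_1,\dots,u_T$. Let $b_1=(1,\dots,1)$ and $b_{k+1}=b(u_k)$. Lock $k$ will respond only to the label $b_k$, and opening it will reveal $b_{k+1}$.

Write
$$\theta=(\ell z,\ \ell y^{(0)},\ \ell y^{(1)},\ \ell y^{(2)},\ rx),$$
with a clock $z\in\mathbb R$, three label registers $y^{(i)}\in\mathbb R^\ell$, and $x\in\mathbb R^{d'}$. Put $y_k=y^{(k\bmod3)}$ and $\mathrm{sig}(t)=1/(1+e^{-t})$.

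The index is $j=(k,b)\in\{1,\dots,T\}\times\{\pm1\}^\ell$. Its distribution is $q(k,b;\theta)=w_k(z)\,p(b;y_k)$, where
$$w_k(z)\propto e^{-\sqrt{1+(z-k\ell)^2}},\qquad \sum_kw_k=1,\qquad p(b;y)=\prod_{i=1}^\ell\mathrm{sig}(b_iy_i).$$
Define also
$$P_b(y)=1+\delta\sin\frac{\langle b,y\rangle}{2\ell^2},\qquad W=\epsilon rV(x)+\epsilon\ell^5\phi(T\ell+2-z)+\sum\phi(|y|-\ell),$$
where the last sum runs over the $3\ell$ entries $y$ of the registers. There are three types of round.

| Probability | $\sigma$ | $F_{\sigma,(k,b)}$ | $\mu(\sigma,(k,b))$ |
|---|---|---|---|
| $\delta$ | blank | $\chi(W)/\delta$ | $1$ |
| $\delta$ | label test | $\Delta/\delta$ | $\mathbf 1\{b\ne b_k\}$ |
| $1-2\delta$ | uniform on $\{\pm1\}^U$ | $\rho_1r^3\sum_u\sigma_uA_u(x)P_{b(u)}(y_{k+1})$ | $-\beta\sigma_{u_k}\mathbf 1\{b=b_k\}$ |

Neither $q$ nor $F$ depends on the hidden keys. With $p_k=p(b_k;y_k)$, the objective is
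$$J=\chi(W)+\sum_kw_k\big[\Delta(1-p_k)-p_k\Phi_k\big],\qquad\Phi_k=6\lambda\epsilon rA_{u_k}(x)P_{b_{k+1}}(y_{k+1}),\tag{6}$$
and $0\le\Phi_k\le12\epsilon\ell^4=o(1)$.

We check that this instance is admissible. The first three derivatives of $\log q$ in $\theta$ are $O(\ell^{-1/2})$. Those of $P_b$ and of the two new terms of $W$ are $o(1)$. This handles $q$ and the first two rows of the table.

In the third row, Lemma 5 bounds the part of the third derivative that falls entirely on the $A_u$ by $\rho_1(1+\delta)(1+O(\delta^{2/3}))\le(1-2\delta)\rho_\star$. The function itself and all its other derivative terms are at most $C(r^3D+r)\le Cc_1$, because at most $2\delta^{-4}$ keys contribute at any point. Thus (4) holds.

In the third derivative of (6), every term that differentiates $q$ or $P_b$ is $o(1)$. So (5) holds as well.

Let $\theta_0$ have $z=\ell$, $y_1=\ell b_1$ and all other coordinates zero. Then $J(\theta_0)\le c_1+o(1)\le\delta^2\Delta/4$.

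**Lemma 8.** Every solution has $\mathrm{sgn}(y_T)=b_T$.

*Proof.* By (6), a solution satisfies
$$\chi(W)\le\delta^2\Delta,\qquad\sum_kw_k(1-p_k)\le\delta^2.\tag{7}$$
As in Lemma 7, we may remove $\chi$. Since $W<1$, every register entry is at most $2\ell$ in absolute value. Since $\|\nabla J\|\le\epsilon$, the partial derivatives of $J$ in $z$ and in the register entries are at most $\epsilon\ell$ in absolute value.

If $z\ge T\ell$, then $w_T\ge1/2$. By (7), $p_T>1/2$, which proves the claim.

Suppose instead that $z<T\ell$, and let $k=\max\{1,\lfloor z/\ell\rfloor\}\le T-1$. The indices other than $k$ and $k+1$ have total weight $O(e^{-\ell})$, and $e^{-\ell}\le\epsilon^{10}$. We show that the next label is already correct, and then that advancing the clock lowers $J$.

Let $v_i=b_{k+1,i}\,y_{k+1,i}$. Differentiating (6) gives
$$\begin{aligned}\frac{\partial J}{\partial v_i}={}&\phi'(|v_i|-\ell)\,\mathrm{sgn}(v_i)-w_{k+1}p_{k+1}(\Delta+\Phi_{k+1})\,\mathrm{sig}(-v_i)\\&-\frac{3\delta\lambda\epsilon r}{\ell^2}\,w_kp_k\,A_{u_k}(x)\cos\frac{\langle b_{k+1},y_{k+1}\rangle}{2\ell^2}+O(e^{-\ell}).\end{aligned}\tag{8}$$
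The cosine is at least $\cos1$. If $v_i\le\ell$, all three main terms are nonpositive, so each is at most $2\epsilon\ell$ in absolute value.

We claim that $p_{k+1}\ge1/2$. Otherwise (7) gives $w_{k+1}\le2\delta^2$ and $w_kp_k\ge1-4\delta^2$. As a function of $x$, the quantity $J/(\epsilon r)$ then has the form in Lemma 6, with $u=u_k$ and $\lambda'=\lambda w_kp_kP_{b_{k+1}}$. Indeed, the other locks together are $O(\delta^2)$-Lipschitz.

Lemma 6 gives $A_{u_k}(x)\ge D-1$, so the third term of (8) has absolute value at least $\epsilon\ell^2/C>2\epsilon\ell$. This forces $v_i>\ell$ for every $i$. Hence $p_{k+1}\ge1-\ell e^{-\ell}$, a contradiction that proves the claim.

It follows that $\Delta w_{k+1}\,\mathrm{sig}(-v_i)\le4\epsilon\ell$ for every $i$. For $v_i\le\ell$ this comes from the second term of (8), and for $v_i>\ell$ it is immediate. Summing over $i$ gives
$$\Delta w_{k+1}(1-p_{k+1})\le4\epsilon\ell^2.$$

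Finally, consider the clock. Let $l_i=-\sqrt{1+(z-i\ell)^2}$, so that $w_i'=w_i\sum_{i'}w_{i'}(l_i'-l_{i'}')$. This gives $|w_i'|\le2w_i$ for every $i$. Since $l_i'$ increases with $i$, it also gives $w_k'\le O(e^{-\ell})$. Therefore
$$\frac{\partial J}{\partial z}\le-\epsilon\ell^5+8\epsilon\ell^2+24\epsilon\ell^4+O(e^{-\ell})<-\epsilon\ell,$$
which is impossible. So $z\ge T\ell$. ∎

A label has only $\ell$ bits, so Fano's inequality is too weak here. The next lemma shows that learning the label of a key is nevertheless as hard as learning the key.

**Lemma 9.** Let $m=\lfloor\log M/(4\beta^2)\rfloor$. After $n\le(T-1)m$ rounds of the game, any guess of $b_T$ is correct with probability at most $1/5$.

*Proof.* Treat the guess as one more round. Say that a round *hits* $k$ if it names $(k,b_k)$. Let $\mathcal B_k$ be the event that the learner hits $k+1$ after at most $m$ hits of $k$. If the guess is correct and none of $\mathcal B_1,\dots,\mathcal B_{T-1}$ occurs, then each of $1,\dots,T-1$ was hit more than $m$ times. This exceeds the budget, so it suffices to bound $\mathbb P(\bigcup_k\mathcal B_k)$.

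Draw $\sigma^1,\dots,\sigma^n$ in advance, and condition on their types. Take a label $b$, a set $\mathcal S$ of at most $m$ rounds of the third type, and signs $(Y_i)_{i\in\mathcal S}$. Define
$$L(b,\mathcal S,Y)=\frac1{|U_b|}\sum_{u\in U_b}\ \prod_{i\in\mathcal S}\big(1-\beta Y_i\sigma_u^i\big).$$
The products are independent over $u$ and nonnegative. They have mean $1$ and second moment at most $(1+\beta^2)^m\le M^{1/4}$.

Put $a=1/(10T)$. The Chernoff bound, with $e^{-s}\le1-s+s^2/2$ for $s\ge0$, gives
$$\mathbb P(L<1-a)\le\exp\big(-\tfrac12a^2\,2^{-\ell}M^{3/4}\big).$$
There are at most $2^\ell3^n$ triples $(b,\mathcal S,Y)$. Moreover $T\le1/\epsilon$, $n\le Cd\epsilon^{-3}\le e^\ell$ and $M\ge e^{10\ell}$. So with probability at least $0.99$, every triple has $L\ge1-a$. Fix a sequence $(\sigma^i)$ with this property.

Fix also $k$, the learner's coins, and all keys other than $u_k$. Stop the run at the first hit of $k+1$ or at the $(m+1)$-st hit of $k$, before that round is answered. Until then, the law of an answer depends on $u_k$ only in rounds of the third type that hit $k$. Let $\mathbb Q$ be the law obtained by answering those rounds with uniform signs.

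Under $\mathbb Q$, the stopped run is an initial segment of a run that does not depend on $u_k$, namely the one that treats every query to lock $k+1$ as a miss. Hence $\mathbb Q(\mathcal B_k)\le(n+1)2^{-\ell}$.

The true joint law of $b_{k+1}$ and the stopped transcript has density $L(b_{k+1},\mathcal S,Y)\ge1-a$ with respect to $\mathbb Q$, where $\mathcal S$ is the set of altered rounds. These data determine $\mathcal B_k$. Applying the density bound to the complement of $\mathcal B_k$ gives
$$\mathbb P(\mathcal B_k)\le a+(n+1)2^{-\ell}.$$

Summing over $k$ and adding the exceptional sequences bounds the success probability by $0.01+0.1+T(n+1)2^{-\ell}$. This is at most $1/5$, because $2^{-\ell}\le(\epsilon/d)^6$. ∎

**Proof of Theorem 3.** A learner for radius $r$ also succeeds at every smaller radius. Apply Lemma 7 at radius $\min\{r,c_1\}\ge r/C$, which still satisfies (3). Since $\beta\le C\epsilon/r^2$, this gives $n\ge dr^4/(C\epsilon^2)$. If $\epsilon\ell^{14}>1$, the theorem follows.

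Otherwise use the chain at radius $r'=\min\{r,c_1\ell^{-2}\}\ge r/(C\ell^2)$. This radius satisfies (3) because $\sqrt\epsilon\le\ell^{-7}$. By Lemmas 4 and 8, the learner yields a guess of $b_T$ in the game that is correct with probability at least $2/3-1/100$. Lemma 9 then gives
$$n>(T-1)m\ \ge\ \frac1{C\epsilon\ell^6}\cdot\frac{d\,(r')^4}{\epsilon^2}\ \ge\ \frac{d\,r^4}{C\,\epsilon^3\,\ell^{14}}.\qquad∎$$

## 6 Conclusions

We measured the avoidance of traps by the radius within which a policy cannot be improved. For $\rho\le\rho_\star$, the radius delivered by second-order stationarity is, to leading order, the largest attainable without a sample size linear in the dimension. For larger $\rho$, the structure of trajectories keeps the threshold near $\sqrt{6\epsilon/\rho_\star}$. Beyond the threshold, the price of radius $r$ is $dr^4\epsilon^{-3}$ up to logarithms. The exact constant for $\rho>\rho_\star$ remains open, as does the location of the threshold when the output may be much worse than the initial policy.
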